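# LINGER: Mean response time within an additive constant of the super server for the M/G/n with known job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling in the M/G/$n$ queue with known job sizes and fractional server allocation. The benchmark is SRPT on a single super server that is $n$ times as fast. Published guarantees for the mean response time exceed this benchmark by a term that grows logarithmically as the load approaches one. We remove this growth. We introduce LINGER, a policy for loads above $(n-1)/n$ that is tuned to the arrival rate and the job size distribution. For every distribution with finite mean, its mean number of jobs exceeds the benchmark by at most a constant that depends only on $n$. At lower loads, multi-server SRPT already has this property. For regularly varying job sizes, the response time tail of LINGER is also asymptotically no heavier than that of the benchmark. Finally, we show that a new policy is needed: For regularly varying sizes with index above two, multi-server SRPT is suboptimal by an amount that grows logarithmically as the load approaches one.

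## 1. Introduction

How much is lost by splitting one fast server into $n$ slow ones? A *super server* of speed $n$ can imitate any schedule on $n$ unit-speed servers. Its mean response time is minimized by Shortest Remaining Processing Time (SRPT) (Schrage 1968). Super-server SRPT is therefore the standard benchmark for the M/G/$n$, where the optimal policy is unknown.

For the response time tail, Li et al. (2026b) recently showed that nothing is lost at high load. Let $S$ be the job size, $\rho$ the load, and $\delta:=n(1-\rho)$ the spare capacity. When $S$ is regularly varying and $\delta\le1$, their policy DynaSPLIT has tail $\mathbb P[T>t]\sim\mathbb P[S>\delta t]$, exactly as super-server SRPT does. It achieves this by delivering almost all of the spare capacity to a single job.

For the mean, a gap has remained. Let $\Delta$ be the mean number of jobs in the $n$-server system minus the mean number under super-server SRPT. The policy SRPT-$n$, which serves the $n$ jobs of least remaining size, has $\Delta=O(n\log\frac1{1-\rho})$ (Grosof et al. 2018, Scully et al. 2020, Scully 2022). To our knowledge, no published policy has a better order of growth in $\rho$ for general job sizes. These bounds do not say whether the logarithm is caused by having several servers, by SRPT-$n$, or by the analysis.

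This paper shows that it is caused by SRPT-$n$. A new policy, LINGER, has a gap that is bounded uniformly over loads and job size distributions, and it keeps the tail of DynaSPLIT. Table 1 summarizes the results.

**Table 1.** The M/G/$n$ with known job sizes versus super-server SRPT, for $\frac{n-1}n<\rho<1$.

| Policy | Gap $\Delta$ in the mean | Tail, for regularly varying $S$ with index $\alpha>1$ |
|---|---|---|
| SRPT-$n$ | $O(n\log\frac1{1-\rho})$ (Scully 2022); tight in $\rho$ for regularly varying $S$ with $\alpha>2$ [**this paper**] | Within a constant factor (Li et al. 2026a) |
| DynaSPLIT | Not analyzed | $\sim\mathbb P[S>\delta t]$ (Li et al. 2026b) |
| LINGER | $O(n^2)$ for every $S$ with finite mean [**this paper**] | At most $(1+o(1))\mathbb P[S>\delta t]$ [**this paper**] |

Section 1.1 explains where the logarithm comes from, Section 1.2 why it is hard to remove, and Section 1.3 how LINGER removes it. These three subsections are informal.

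### 1.1. Background: why SRPT-$n$ loses a logarithm

At high load, small jobs leave little capacity for large jobs, and they leave it in bursts. The super server gives a whole burst to the smallest of the large jobs. With $n$ servers, that job can use only one server, so the rest of the burst *spills* to larger jobs or is wasted. Spill costs roughly a constant number of jobs for each doubling of the job size. The number of doublings that matter can grow like $\log\frac1{1-\rho}$.

### 1.2. The challenge of removing the logarithm

Spill can be absorbed by keeping a stock of unfinished tiny jobs, but every job in the stock counts toward the mean. A stock of fixed size lets a fixed fraction of each burst through, so the logarithm survives. A stock that grows with the load has an unbounded cost of its own. This parallels the dilemma of Li et al. (2026b), in which no fixed capacity margin gives the right tail.

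### 1.3. Results and key ideas

Theorem 1 bounds the gap of LINGER by $Cn^2$ for an absolute constant $C$. Theorem 2 bounds its tail. Theorem 3 shows that SRPT-$n$ is worse than LINGER by order $\log\frac1{1-\rho}$ for regularly varying sizes with $\alpha>2$. The constant $C$ in our proof is very large, so Theorem 1 describes what is achievable and is not a practical tuning.

**Key idea: let tiny jobs linger, to a depth that depends on the state.** At *depth* $m$, LINGER serves each recently arrived tiny job at rate at most $1/m$. These jobs then resemble an infinite-server queue, and together they can almost always keep $n-1$ servers busy. What remains fits on one server, so one large job can use all of it.

**Why it works.** The chance of spill falls exponentially in the depth, while the size of the stock grows only linearly. Moreover, a job of a very large size is served only when few smaller jobs are present, and such states are rare. LINGER builds a deep stock only near those states.

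**Analysis.** We write the gap as an exact sum of charges over pairs of jobs. We then bound, for every policy, the probability of states with few small jobs. Section 3.2 gives the roadmap.

## 2. Problem Setting and Notation

### 2.1. Model and objective

**M/G/$n$ system.** There are $n\ge2$ unit-speed servers. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$, with $\mathbb E[S]<\infty$ and $\bar F(x):=\mathbb P[S>x]$. Job $j$ has size $S_j$, known on arrival, and remaining size $R_j$. Its *age* is the time since its arrival.

**Policies.** As in Li et al. (2026b), a policy chooses rates $v_j\in[0,1]$ with $\sum_jv_j\le n$, and preemption is free. It may use $\lambda$ and the distribution of $S$, but not future arrivals.

**Load and spare capacity.** Let $r:=\lambda\mathbb E[S]$, $\rho:=r/n<1$, and $\delta:=n-r$. The capacity left over by jobs of size at most $x$ is
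$$\delta(x):=\delta+\lambda\mathbb E[S;\,S>x].$$
This function is nonincreasing and right-continuous, with $\delta(0)=n$ and $\delta(\infty)=\delta$. We also write
$$\psi_x(\theta):=n\theta-\lambda\mathbb E[1-e^{-\theta S};\,S\le x]\ \ge\ \theta\delta(x)+\tfrac13\lambda\mathbb E[\theta S\,(\theta S\wedge1);\,S\le x].\tag{1}$$
The inequality uses $e^{-y}-1+y\ge y(y\wedge1)/3$.

**Objective.** Let $N^\pi$ and $T^\pi$ be the steady-state number of jobs and response time under policy $\pi$. Let $N^*$ and $T^*$ be those under super-server SRPT. Comparison with Processor Sharing gives $\mathbb E[N^*]\le\rho/(1-\rho)$. The *gap* of $\pi$ is
$$\Delta^\pi:=\mathbb E[N^\pi]-\mathbb E[N^*]=\lambda\bigl(\mathbb E[T^\pi]-\mathbb E[T^*]\bigr)\ge0.$$

### 2.2. Preliminaries: a formula for the gap

We assign unused capacity to a *dummy job* with $R_j=\infty$, and sums over $j$ include the dummy. We write $i\prec j$ if $R_i<R_j$, with ties broken by arrival order.

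A job passes once through every remaining size below its original size. Hence, in steady state,
$$\mathbb E\Bigl[\sum_jv_jh(R_j)\Bigr]=\int h\,d\mu\qquad\text{for all }h\ge0,$$
where $\mu$ has density $\lambda\bar F$ on $(0,\infty)$ and mass $\delta$ at $\infty$. Note that
$$\delta(x)=\mu((x,\infty])+x\lambda\bar F(x).\tag{2}$$

Define the *charge*
$$\varphi(a,b):=\int_1^\infty\frac{du}{u^2\,\delta(au\wedge b)},$$
which is nondecreasing in both arguments. For $a\le b$,
$$\varphi(a,b)=\int_a^b\frac{a\,dx}{x^2\delta(x)}+\frac a{b\,\delta(b)},\qquad\frac1{\delta(a)}\le\varphi(a,b)\le\frac1{\delta(b)}.\tag{3}$$

Two consequences of (2) will be used. First, Fubini's theorem gives
$$\int_{(a,\infty]}\varphi(a,b)\,\mu(db)=\int_a^\infty\frac{a\,dx}{x^2}=1.\tag{4}$$
Second, suppose that $\delta(b)\ge\delta_0$ on a nonempty interval $I\subseteq(y,\infty]$. Substituting $h=\mu([b,\infty])\le\delta(b)$ gives
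$$\int_I\frac{\mu(db)}{\delta(b)}\le\int_0^{\delta(y)}\frac{dh}{\max\{h,\delta_0\}}=1+\log\frac{\delta(y)}{\delta_0}.\tag{5}$$

The next lemma rearranges the WINE identity and the work decomposition law of Scully et al. (2020).

**Lemma 1 (Gap formula).** *For any policy in steady state,*
$$\Delta=\mathbb E\Bigl[\sum_jv_j\sum_{i\prec j}\varphi(R_i,R_j)\Bigr].$$

*Proof.* Let $W_x:=\sum_iR_i\mathbf 1\{R_i\le x\}$, so that $N=\int_0^\infty W_x\,x^{-2}dx$. Let $V_x:=\sum_{j:R_j>x}v_j$.

The process $W_x$ decreases at rate $n-V_x$. It jumps at arrivals of size at most $x$. It also jumps by $x$ when a remaining size *crosses* $x$ from above, which happens at rate $\lambda\bar F(x)$. Let $\mathbb E^x$ average over the states just before crossings, with simultaneous crossings taken in the order $\prec$. Rate conservation for $e^{-\theta W_x}$ gives
$$\frac{\psi_x(\theta)}\theta\,\mathbb E[e^{-\theta W_x}]=\mathbb E[V_xe^{-\theta W_x}]+\lambda\bar F(x)\frac{1-e^{-\theta x}}\theta\,\mathbb E^x[e^{-\theta W_x}].$$
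Differentiating at $\theta=0$, by monotone convergence, gives the following identity in $[0,\infty]$:
$$\delta(x)\mathbb E[W_x]=\tfrac\lambda2\mathbb E[(S\wedge x)^2]+\mathbb E[V_xW_x]+x\lambda\bar F(x)\mathbb E^x[W_x].$$

Under super-server SRPT, the last two terms vanish for almost every $x$. Subtract the two identities, divide by $x^2\delta(x)$, and integrate over $x$. The term $\mathbb E[V_xW_x]$ produces the integral in (3). In the crossing term, substitute $|dx|=v_j\,dt$ along the path of each job $j$. This produces $v_j\sum_{i\prec j}R_i/(R_j\delta(R_j))$, which is the other part of (3). ∎

Under SRPT-$n$, at most $n-1$ jobs precede any job with $v_j>0$. So (3) and (5) recover a bound of the known order:
$$\Delta^{\text{SRPT-}n}\le(n-1)\Bigl(1+\log\frac1{1-\rho}\Bigr).\tag{6}$$
This is at most $n^2$ when $\delta\ge1$. In Sections 3–5 we therefore assume $\delta<1$.

## 3. LINGER: Policy Design and Proof Roadmap

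### 3.1. The LINGER policy

Let
$$\eta:=\frac{1-\delta}2,\qquad d:=\min\{x:\delta(x)\le1-\eta\},\qquad\tau:=\frac{8nd}\eta.$$
A job is *tiny* if $S_j\le d$, and it is *large* while $R_j>d$. Tiny jobs bring work at rate $r_0:=n-\delta(d)\ge n-1+\eta$. Also, $\delta(x)>1/2$ for $x<d$.

Choose a time $L$ so large that
$$\frac n\delta\int_0^\infty\lambda\min\{\bar F(x),\,2ne^{-\lambda L}\}\,dx\le1.\tag{7}$$
The policy maintains an integer *depth* $M\ge0$, specified in Definition 3.

**Definition 1 (Roles).**

- A tiny job is *young* whenever its age is less than $S_jM$.
- A large job becomes a *stub* when its remaining size reaches $d$. It stops being a stub once $n-1$ later jobs have become stubs. In addition, all stubs lose the role whenever only stubs are present and no job has arrived for time $L$. We call this a *reset*.
- Every other job is *regular*. In particular, large jobs are regular. The first large job in the order $\prec$ is the *lead*.

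For each $m\ge1$, a stub has a *budget* of $d/(2m^2)$ units of service that it may receive at depth $m$. These budgets sum to less than $d$. It has no budget at depth zero.

**Definition 2 (LINGER).** Let $N^{\rm y}$ be the number of young jobs. The $n$ units of capacity are assigned greedily in the following order:

1. regular jobs that are not large, in SRPT order, at rate up to one each;
2. the lead, at rate up to one, unless $N^{\rm y}>nM$;
3. young jobs, oldest first, at rate up to $1/M$ each;
4. if there is a lead, stubs with budget left at the current depth, oldest first, at rate up to one each;
5. the other large jobs, in SRPT order, at rate up to one each.

Capacity that goes to step 5, or is unused while a lead is present, is called *spill*.

To choose the depth, we measure how cheap it is to hold a tiny job while serving a job of remaining size $b\in[d,\infty]$:
$$\kappa(b):=\delta(b)\varphi(d,b)=\int_1^\infty\frac{\delta(b)}{\delta(du\wedge b)}\,\frac{du}{u^2}.$$
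Here $du\wedge b$ means $\min\{d\cdot u,b\}$. The function $\kappa$ is nonincreasing and right-continuous, with $\kappa(d)=1$. For $d\le y\le b$,
$$\max\Bigl\{\delta(b),\frac db\Bigr\}\le\kappa(b)\le\kappa(y)\frac{\delta(b)}{\delta(y)}+\frac dy.\tag{8}$$
The lower bounds follow from $\delta(d)\le1$ and from the range $u\ge b/d$. The upper bound follows by splitting the integral at $u=y/d$.

Let $b_k$ be the least finite $b$ with $\kappa(b)\le2^{-k}$, or $\infty$ if there is none. A *level* is an integer $k\ge k_0:=10^4n$ with $b_k<\infty$. Since $\kappa\ge\delta$, there are finitely many levels. If any level exists, then $\delta\le2^{-k_0}$, and so $\eta\ge1/4$.

For each level $k$, put $M_k:=2k^2$ and
$$\Phi_k:=\sum_{i:\ S_i\le b_k,\ \mathrm{age}_i\ge dM_k}\frac{R_i}{\max\{S_i,\tau M_k\}}.$$
This is a slowly changing fractional count of the jobs of size at most $b_k$. Finally, choose increasing sizes $z_m\ge2^md$ with $\lambda\mathbb E[S;S\ge z_m]\le\delta^24^{-m}/2$.

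**Definition 3 (Depth).** Each level $k$ requests depth $M_k(1-\Phi_k/(8n))$. Each job present with $S_j\ge z_m$ and age less than $2S_j/\delta$ requests depth $\min\{m,\mathrm{age}_j/\tau\}$. The depth $M$ is the integer part of the largest request, or zero if no request is positive.

The requests of the levels control the mean. The requests of the jobs control the tail, and they play the role of the vanishing margin of DynaSPLIT.

Requests decrease only by jumps, of which there are finitely many in finite time. The service rates are therefore piecewise constant and well defined. Appendix A shows that the system has a steady state.

**Theorem 1 (Constant gap).** *There is an absolute constant $C$ such that, for every $n\ge2$, every job size distribution with finite mean, and every load $\frac{n-1}n<\rho<1$,*
$$\Delta^{\rm LINGER}\le Cn^2,\qquad\text{and hence}\qquad\mathbb E[T^{\rm LINGER}]\le\mathbb E[T^*]+2Cn\,\mathbb E[S].$$
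*Together with (6), a gap of at most $Cn^2$ is achievable at every load $\rho<1$.*

Some dependence on $n$ is necessary in the last statement. At $\rho=1/2$, every policy has $\mathbb E[N]\ge n/2$, while $\mathbb E[N^*]\le1$.

**Theorem 2 (Tail).** *Suppose also that $\bar F$ is regularly varying with tail index $\alpha>1$. Then*
$$\limsup_{t\to\infty}\frac{\mathbb P[T^{\rm LINGER}>t]}{\mathbb P[S>\delta t]}\le1.$$

**Theorem 3 (SRPT-$n$ loses a logarithm).** *Fix $n\ge2$ and a regularly varying job size distribution with tail index $\alpha>2$. As $\rho\to1$,*
$$\Delta^{\text{SRPT-}n}=\Theta\Bigl(\log\frac1{1-\rho}\Bigr).$$
*By Theorem 1, the mean response time of SRPT-$n$ exceeds the $n$-server optimum by this same order.*

### 3.2. Proof roadmap

We split the sum in Lemma 1 according to the role of the preceding job $i$.

**Stubs and small regular jobs.** Fewer than $2n$ of these precede any job in service. By (4), their total charge is bounded.

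**Young jobs.** Level $k$ can hold order $nk^2$ young jobs, but only when $\Phi_k$ is small. Section 4.1 shows that this is rare enough to make their charge exponentially small in $k$.

**Large jobs.** A large job is charged only by spill. Section 4.2 shows that young jobs seldom fail to prevent spill. This suffices at sizes where $\delta(\cdot)$ changes slowly. Where $\delta(\cdot)$ falls steeply, even a brief spill can be expensive, and the stubs absorb such brief spills.

## 4. Proof of the Constant Gap

We consider LINGER in steady state, at time zero unless a time is indicated. In this section, $O(\cdot)$ hides only absolute constants. Four facts follow directly from the definitions.

- **(F1)** Regular jobs are served in SRPT order. If $v_j>0$, then fewer than $n$ regular jobs precede $j$. There are at most $n-1$ stubs.
- **(F2)** If a large job or the dummy has a positive rate, then $N^{\rm y}\le nM$. Otherwise step 3 would use all remaining capacity.
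- **(F3)** If $M\ge1$, and there is spill or a stub is served, then $N^{\rm y}<(n-1)M$.
- **(F4)** Requests grow at rate at most $1/\tau$. Hence $M(s)\ge M(t)-1-(t-s)/\tau$ for $s\le t$.

### 4.1. States with few jobs are rare

For $b,w\ge d$, let
$$\Psi_{b,w}:=\sum_{i:\,S_i\le b}\frac{R_i}{\max\{S_i,w\}}.$$

**Lemma 2 (Few-jobs bound).** *Let $k\ge k_0$, let $b\in[d,b_k]$ be finite, and let $w\ge d$. Under any policy in steady state,*
$$\mathbb P[\Psi_{b,w}\le9n]\le2^{k/2}\,\frac wd\,\delta(b).$$

*Proof.* Let $x_i:=\min\{2^iw,b\}$, and let $J$ be the first index with $x_J=b$. Class $0$ consists of the sizes up to $x_0$. Class $i\in\{1,\dots,J\}$ consists of the sizes in $(x_{i-1},x_i]$. Let $D_i$ be the remaining work of class $i$.

Put $\beta:=140$ and $\theta_i:=\beta/(2^iw)$, so that $\beta\Psi_{b,w}\ge\sum_i\theta_iD_i$. Because the $\theta_i$ decrease, this sum is a positive combination of the partial sums $D_0+\dots+D_i$. A super server that gives preemptive priority to lower classes minimizes all of these partial sums on every sample path. It therefore suffices to study that system. In it, define
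$$u_i:=\mathbb E\Bigl[e^{-\sum_l\theta_lD_l};\ D_0=\dots=D_{i-1}=0\Bigr],\qquad c_i:=\sum_{l\ge i}\lambda\mathbb E[1-e^{-\theta_lS};\ S\text{ in class }l].$$
Then $\mathbb E[e^{-\beta\Psi_{b,w}}]\le u_0$ and $u_{J+1}=\delta(b)/n$.

*Classes $i\ge1$.* Let $\theta':=c_i/\delta(x_{i-1})$, and let
$$Z:=\exp\Bigl\{-\theta'\sum_{l<i}D_l-\sum_{l\ge i}\theta_lD_l\Bigr\}.$$
Rate conservation for $Z$ gives
$$n\theta'(\mathbb E[Z]-u_i)+n\sum_{l\ge i}\theta_l(u_l-u_{l+1})=\bigl(\lambda\mathbb E[1-e^{-\theta'S};S\le x_{i-1}]+c_i\bigr)\mathbb E[Z]\le n\theta'\mathbb E[Z].$$
Hence $(1-\theta'/\theta_i)u_i\le u_{i+1}$.

Let $p_l:=1-\delta(x_l)/\delta(x_{l-1})$. Class $l$ has arrival rate at most $p_l\delta(x_{l-1})/(2^{l-1}w)$, so
$$\frac{\theta'}{\theta_i}\le\frac2\beta\sum_{l\ge i}2^{i-l}p_l\le\frac12.$$
Using $1/(1-y)\le e^{2y}$ for $y\le1/2$, we get
$$u_1\le\frac{\delta(b)}n\exp\Bigl\{\frac8\beta\sum_lp_l\Bigr\}.$$

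To bound the sum, let $y:=2^{k+1}d$. At most $k+1$ classes $l\ge1$ have $x_{l-1}<y$. These classes and the last class contribute at most one each. For $y\le x<b_k$, (8) gives $\delta(x)\ge2^{-k-1}\delta(y)$. Since $p_l\le\log(\delta(x_{l-1})/\delta(x_l))$, the remaining classes contribute at most $(k+1)\log2$. Thus $\sum_lp_l\le3k$.

*Class $0$.* Rate conservation for $e^{-\sum_l\theta_lD_l}$ gives $(\psi_{x_0}(\theta_0)-c_1)u_0\le n\theta_0u_1$. Here $c_1\le\theta_0\delta(x_0)/\beta$. Keeping only the sizes in $[d,x_0]$ in (1),
$$\frac{\psi_{x_0}(\theta_0)-c_1}{\theta_0}\ge\Bigl(1-\frac1\beta\Bigr)\delta(x_0)+\frac d{3w}\bigl(\delta(d-)-\delta(x_0)\bigr)\ge\frac d{3w}\delta(d-)\ge\frac d{6w}.$$
Hence $u_0\le6n(w/d)u_1$.

Markov's inequality now gives
$$\mathbb P[\Psi_{b,w}\le9n]\le6e^{1260n}\,e^{24k/140}\,\frac wd\,\delta(b).$$
For $k\ge10^4n$, both $6e^{1260n}$ and $e^{24k/140}$ are at most $2^{k/4}$. ∎

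### 4.2. Young jobs keep $n-1$ servers busy

For real $m>0$, let $Y_m$ count the tiny jobs, whether or not still present, whose age is less than $S_jm$. It is Poisson with mean $r_0m$, and it depends only on arrivals in $(-dm,0]$. Let
$$m':=\Bigl(1-\frac\eta{4n}\Bigr)m,\qquad B_m:=\{Y_{m'}<(n-1)m\}.$$

**Lemma 3 (Supply of young jobs).** *Let $m\ge8n/\eta$. If $M=m$ and $N^{\rm y}<(n-1)m$, then $B_m$ occurs. Moreover, $\mathbb P[B_m]\le e^{-\eta^2m/(4n)}$.*

*Proof.* By (F4), the depth is at least $m-1-\eta m/(8n)\ge m'$ throughout $[-dm,0]$. A job counted by $Y_{m'}$ has therefore been young since its arrival, and has been served at rate at most $1/m'$. It is still present, so $N^{\rm y}\ge Y_{m'}$.

The mean of $Y_{m'}$ lies between $(n-1+3\eta/4)m$ and $nm$. The Poisson lower-tail bound gives $\mathbb P[B_m]\le\exp\{-(3\eta m/4)^2/(2nm)\}$, which implies the claim. ∎

Let $\mathcal F(b)$ be the event that at most $4n$ jobs that are not young have remaining size at most $b$. Define the *shortage* event
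$$\mathcal S_m(b):=\mathcal F(b)\cap\{M=m\}\cap\{N^{\rm y}<(n-1)m\}.$$

**Lemma 4 (Shortages are rare).** *Let $k$ be a level and let $b\in[b_k,b_{k+1})$. On $\mathcal F(b)$ we have $M\ge k^2$. For every $m\ge k^2$,*
$$\mathbb P[\mathcal S_m(b)]\le2^k\,m\,e^{-m/(64n)}\,\delta(b).$$

*Proof.* Suppose that $\mathcal F(b)$ holds and $M\le M_k$. No job counted in $\Phi_k$ is then young, so $\Phi_k\le4n$. Level $k$ therefore requests at least $M_k/2=k^2$.

On $\mathcal S_m(b)$, no job present at time $-dm$ is young at time zero. At most $n\,dm$ units of service are given in between. Hence $\Psi_{b,dm}(-dm)\le5n$. This event is independent of $B_m$, which also occurs, by Lemma 3. Multiply the bound of Lemma 2, at index $k+1$, by the bound of Lemma 3, with $\eta\ge1/4$. ∎

### 4.3. Bounding the three charges

**Proposition 1 (Stubs and small regular jobs).** *The terms of Lemma 1 in which $i$ is neither young nor large total at most $2n(2n+1)$.*

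*Proof.* By (F1), fewer than $2n$ such jobs precede any $j$ with $v_j>0$. Each is charged at most $\varphi(d,R_j)$. We have $\varphi(d,b)\le2$ for $b<d$, and $\mu$ has total mass $n$. Hence (4) gives $\int\varphi(d,b)\mu(db)\le2n+1$. ∎

**Proposition 2 (Young jobs).** *The terms in which $i$ is young total $O(n^2)$.*

*Proof.* Let $\Gamma:=\sum_{j:R_j>d}v_j\varphi(d,R_j)\le n/\delta$. By (F2), these terms total at most
$$2n\,\mathbb E[N^{\rm y}]+n\,\mathbb E[M\Gamma].\tag{9}$$

Let $H_m$ be the event that some job, whether or not still present, has $S_j\ge z_m$ and age less than $2S_j/\delta$. Then
$$\mathbb P[H_m]\le\frac{2\lambda}\delta\mathbb E[S;S\ge z_m]\le\delta4^{-m}.\tag{10}$$
A positive request by level $k$ implies $\Phi_k<8n$. This in turn implies the event
$$A_k:=\{\Psi_{b_k,\tau M_k}(-dM_k)\le9n\}.$$
Since $N^{\rm y}\le Y_M$, we have
$$M\le\sum_kM_k\mathbf 1_{A_k}+\sum_mm\mathbf 1_{H_m},\qquad N^{\rm y}\le\sum_kY_{M_k}\mathbf 1_{A_k}+\sum_mY_m\mathbf 1_{H_m}.$$

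The event $H_m$ is independent of $Y_m$. By (10), the sums over $m$ contribute at most $3n^2\sum_mm4^{-m}\le2n^2$ to (9).

The event $A_k$ is independent of $Y_{M_k}$, and Lemma 2 gives
$$\mathbb P[A_k]\le32nM_k2^{k/2}\delta(b_k).$$
For $b>b_k$ we have $\varphi(d,b)\le\varphi(d,b_k)+(d/b_k)\varphi(b_k,b)$. So (2), (4) and (8) give
$$\mathbb E[\Gamma;A_k]\le n\varphi(d,b_k)\mathbb P[A_k]+\int_{(b_k,\infty]}\varphi(d,b)\,\mu(db)\le\bigl(32n^2M_k2^{k/2}+2\bigr)\kappa(b_k).$$
Also $\delta(b_k)\le\kappa(b_k)\le2^{-k}$. Level $k$ therefore contributes $O(n^3M_k^22^{-k/2})=O(k^72^{-k/2})$ to (9). The sum over all levels is $O(1)$. ∎

**Proposition 3 (Large jobs).** *The terms in which $i$ is large total $O(n^2)$.*

*Proof.* In such a term, $v_j$ is spill. Let $\nu\le\mu$ be the mean spill, as a measure on the remaining size $b\in(d,\infty]$ of the job that receives it. By (F1) and (3), these terms total at most
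$$n\int\frac{\nu(db)}{\delta(b)}.$$
Partition the range into $I_0:=(d,b_{k_0})$ and the intervals $I_k:=[b_k,b_{k+1})$ for levels $k$. Add the point $\infty$ to the unbounded interval.

*Step 1: the initial interval.* Let $y:=2^{k_0+1}d$. Below $y$, (2) gives $\lambda\bar F(b)/\delta(b)\le1/b$. Above $y$, (8) gives $\delta(b)\ge2^{-k_0-1}\delta(y)$ on $I_0$, so (5) applies. Hence
$$n\int_{I_0}\frac{\nu(db)}{\delta(b)}\le n\bigl(1+2(k_0+1)\log2\bigr)=O(n^2).$$

*Step 2: the far part of $I_k$.* Let $y:=\max\{b_k,2^{k+2}d\}$, and suppose that $y\in I_k$. For $b\in I_k$ with $b\ge y$, (8) gives
$$2^{-k-1}\le\kappa(b)\le2^{-k}\frac{\delta(b)}{\delta(y)}+2^{-k-2}.$$
Thus $\delta(b)\ge\delta(y)/4$.

Spill to a size above $y$ implies $\mathcal F(y)$, by (F1). By Lemma 4 and (F3), it implies $\mathcal S_m(y)$ for some $m\ge k^2$. Therefore
$$\int_{I_k\cap[y,\infty]}\frac{\nu(db)}{\delta(b)}\le\frac{4n}{\delta(y)}\sum_{m\ge k^2}\mathbb P[\mathcal S_m(y)]\le4n2^k\sum_{m\ge k^2}me^{-m/(64n)}.\tag{11}$$

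*Step 3: the near part of $I_k$.* Now let $b\in I_k$ with $b<2^{k+2}d$. The density of $\nu$ at $b$ is the long-run rate at which jobs cross $b$ while served in step 5. We may ignore the countably many values of $b$ at which, on a given sample path, some job rests or changes its rate.

Consider such a crossing, at time $t$ and depth $m$. By Lemma 4, $m\ge k^2$. If $n-1$ stubs had budget left, they and the lead would leave nothing for step 5. So one of the following holds:

- (a) fewer than $n-1$ stubs are present;
- (b) some stub present has exhausted its budget for depth $m$.

We use one counting fact. *Suppose that fewer than $n$ jobs became stubs in $(s,t]$. Then at most $2n$ jobs have a remaining size in $(d,b]$ at any point of $[s,t]$.* Indeed, each such job has either become a stub by time $t$, or is one of the at most $n$ jobs in $(d,b]$ at time $t$, by (F1).

In case (a), fewer than $n-1$ jobs have become stubs since the last reset. So there are at most $2n$ such crossings per reset. Resets occur at rate at most $\lambda e^{-\lambda L}$, and all crossings of $b$ occur at rate $\lambda\bar F(b)$. By (7), case (a) contributes at most one to the total charge, over all $b$ and $k$ together.

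In case (b), assign the crossing to an exhausted stub. By the counting fact, each stub is assigned at most $2n$ crossings of $b$. The stub was served at depth $m$ for a total time of at least $d/(2m^2)$ before $t$.

At each of those moments, the jobs of remaining size at most $b$ that were not young consisted of:

- fewer than $n$ regular jobs that were not large;
- fewer than $n$ stubs;
- at most $2n$ large jobs, by the counting fact.

So $\mathcal F(b)$ held at those moments, and by (F3) so did $\mathcal S_m(b)$. Each moment is used by fewer than $n$ stubs. Hence case (b) occurs at depth $m$ at rate at most $(4n^2m^2/d)\,\mathbb P[\mathcal S_m(b)]$.

By Lemma 4, the contribution of case (b) to $\int\nu(db)/\delta(b)$ over the near part is at most
$$16n^24^k\sum_{m\ge k^2}m^3e^{-m/(64n)}.\tag{12}$$

*Step 4: summing over levels.* For $m\ge k^2$ and $k\ge10^4n$, we have $n\le k\le\sqrt m$ and $m/(64n)\ge150\sqrt m$. Multiplying (11) and (12) by $n$ and summing over $k$ therefore gives
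$$O\Bigl(\sum_mm^54^{\sqrt m}e^{-150\sqrt m}\Bigr)=O(1).\qquad∎$$

**Proof of Theorem 1.** Lemma 1 and Propositions 1–3 give $\Delta^{\rm LINGER}\le Cn^2$. The response time bound follows from $\lambda=n\rho/\mathbb E[S]$ and $\rho>1/2$. ∎

## 5. Proof of the Tail Bound

As in Li et al. (2026a,b), we tag a job of size $x\sim S$ that arrives at time zero, and we distinguish three ranges of $x$.

Fix $\zeta\in(0,1)$ and a small $\varepsilon\in(0,\delta/2)$. The letter $c$ denotes constants that depend on the system but not on $\varepsilon$ or $t$. Choose
$$p\in(1,\alpha\wedge2),\qquad q:=\alpha+2,\qquad0<\gamma<\frac{\varepsilon(p-1)}q,$$
and put $y:=\gamma t$. Fix $K$ with $\mathbb P[d<S\le K]>0$.

### 5.1. A good event

Let $A[u,u']$ be the work brought during $[u,u']$ by untagged jobs of size at most $y$. We use a standard truncation estimate (cf. Resnick and Samorodnitsky 1999). Take $\theta:=q\log t/(\varepsilon t)$. Then $\theta y^{2-p}e^{\theta y}\to0$, so for large $t$,
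$$\lambda\mathbb E[e^{\theta S}-1;S\le y]\le\theta r+\lambda\theta^2y^{2-p}e^{\theta y}\mathbb E[S^p]\le\theta(r+\varepsilon).$$
The maximal inequality for the resulting exponential supermartingale gives
$$\mathbb P\Bigl[\sup_{u\ge0}\{A[0,u]-(r+\varepsilon)u\}>\varepsilon t\Bigr]\le t^{-q}.\tag{13}$$
The same bound holds backward in time.

Let $\bar M(u)$ be the largest of zero, the numbers $M_k$, and those $m$ for which untagged jobs make $H_m$ occur at time $u$. By (10) and the choice of $z_m$, the probability that $\bar M$ reaches $m$ in a given unit interval is at most $c4^{-m}$.

Let $\mathcal G_t$ be the event that:

1. $A[u,u']\le(r+\varepsilon)(u'-u)+2\varepsilon t$ whenever $0\le u\le u'\le3t$ or $u\le u'=0$;
2. $\bar M(u)\le\sqrt t$ for $u\in[0,3t]$, and $\bar M(u)\le\sqrt t+\delta|u|/(2nd)$ for $u<0$;
3. every subinterval of $[0,3t]$ of length $\varepsilon t$ contains at least $n$ arrivals with sizes in $(d,K]$.

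Union bounds over integer times give $\mathbb P[\mathcal G_t^c]=O(t^{1-q})=o(\bar F(t))$.

From now on, assume $\mathcal G_t$ and $x\le t$. The tagged job requests depth at most $\log_2(t/d)$, so $M\le\sqrt t$ on $[0,3t]$.

By (F1) and (F2), $W_y\le2ny+ndM$ whenever $V_y>0$, and also just after a crossing of $y$. While $V_y=0$, there are no crossings of $y$, and $W_y$ drains at rate $n$. Tracing back to the last time with $V_y>0$, properties 1 and 2 give
$$W_y(s)\le c\varepsilon t\qquad\text{for }s\in[0,3t].\tag{14}$$

### 5.2. Small jobs

Suppose that job $j$ is regular at a time $a\le2t$, with $R_j\le y/2$, and is never young afterward. Consider the period until it completes or becomes a stub.

Whenever $j$ is not served at rate one, all capacity goes to jobs of remaining size at most $y/2$. Jobs above $y$ at time $a$, and later arrivals larger than $y$, are thus served only while $j$ runs at rate one. They stay above $y/2$ during the period. If the period lasts at least $u\le t$, it follows that
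$$n(u-y/2)\le W_y(a)+A[a,a+u].$$
By (14) and property 1, the period lasts at most $c\varepsilon t$, provided that $\varepsilon$ is small.

This has two consequences.

- A tiny job is never young after age $d\sqrt t$. So a tiny tagged job completes within time $c\varepsilon t$.
- Suppose that the tagged job becomes a stub by time $t$. By property 3, $n$ further jobs become stubs within time $c\varepsilon t$. The tagged job is then regular again, and it completes within a further $c\varepsilon t$.

Hence, for small $\varepsilon$, every tagged job with $x\le y/2$ has $T\le c\varepsilon t<t$.

### 5.3. Large and huge jobs

Let $y/2<x\le(1-\zeta)\delta t$. Let $u$ be the least of $t$, $2x/\delta$, and the time at which the tagged job becomes a stub.

Let $m$ be the largest index with $z_m\le y/2$. Then $m\to\infty$ and $m=O(\log t)$. Throughout $[\tau m,u)$, a lead is present and $M\ge m$. By (F3) and Lemma 3, capacity is unused at such a time only if $B_l$ occurs at that time for some $l\ge m$.

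The total unused capacity in $[0,u]$ is therefore bounded by a random variable that does not depend on $x$ and whose mean is at most
$$n\tau m+nt\sum_{l\ge m}e^{-\eta^2l/(4n)}=o(t).$$
So, with probability tending to one uniformly in $x$, each of the following is at most $y/8$:

- this unused capacity;
- the work present just before time zero;
- the largest excess over $rs$ of the untagged work arriving in $[0,s]$, for $s\le t$.

Counting work then gives $\delta u\le x+3y/8$. For small $\varepsilon$, this forces $u<\min\{t,2x/\delta\}$, so the tagged job becomes a stub at time $u$. By Section 5.2,
$$T\le(1-\zeta)t+c\varepsilon t<t.$$

For $x>(1-\zeta)\delta t$ we use the trivial bound. Altogether,
$$\mathbb P[T>t]\le o(\bar F(t))+o(1)\,\bar F(\gamma t/2)+\bar F((1-\zeta)\delta t).$$
By regular variation, the limit superior in Theorem 2 is at most $(1-\zeta)^{-\alpha}$. Letting $\zeta\downarrow0$ proves Theorem 2. ∎

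## 6. SRPT-$n$ Loses a Logarithm

We now prove Theorem 3. The upper bound is (6). For the lower bound, let $\rho\ge1/2$. Constants in this section depend on $n$ and on the distribution of $S$, but not on $\rho$ or $x$.

Let $R_{\min}$ be the least remaining size under SRPT-$n$, with $R_{\min}=\infty$ in the empty system. In Lemma 1, keep only the terms in which $i$ is the first job. The system is empty with probability at most $\delta/n$, so (3) gives
$$\Delta^{\text{SRPT-}n}\ge\mathbb E[1/\delta(R_{\min})]-1.\tag{15}$$

**Lemma 5.** *There are constants $\varepsilon,c,x_0>0$ such that $\mathbb P[R_{\min}>\varepsilon x/2]\ge c\,\delta(x)$ for all $x\ge x_0$.*

*Proof.* Let $E_x$ be the event that fewer than $n$ jobs have remaining size at most $x$. On $E_x$, all of these jobs are in service. Since $V_x>0$ only on $E_x$, Karamata's theorem gives, for large $x$,
$$\mathbb P[E_x]\ge\frac{\delta+\lambda\mathbb E[(S-x)^+]}n\ge c_1\delta(x),$$
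for some $c_1\in(0,1)$. We remove two parts of $E_x$.

*A job with $S_j>x$ has $R_j\le\varepsilon x$.* The mean number of such jobs in service is $\lambda\bar F(x)\varepsilon x\le\varepsilon\delta(x)$. We take $\varepsilon:=c_1/4$.

*A job with $K<S_j\le x$ is present.* Here $K$ is a large constant. For $y=2^iK$ with $i\ge0$, let $E_{x,y}$ be the part of $E_x$ on which the largest such size lies in $(y,2y]$. Let $X$ be the remaining work of jobs of size at most $x$. Let $U$ be the part of $X$ due to sizes in $(y,2y]$. On $E_{x,y}$, we have $U\le X<2ny$, and $U$ drains at rate at least one.

Rate conservation for $(U\wedge2ny)e^{-\theta X}$ therefore gives
$$e^{-2ny\theta}\,\mathbb P[E_{x,y}]\le\bigl(2ny\,\psi_x(\theta)+2y\lambda\bar F(y)\bigr)\mathbb E[e^{-\theta X}].$$
The work $X$ is at least the workload of a super server fed only by the jobs of size at most $x$. So the Pollaczek–Khinchine formula gives $\mathbb E[e^{-\theta X}]\le\theta\delta(x)/\psi_x(\theta)$. By (1), $\psi_x(\theta)\ge c_2\theta^2$ for $\theta\le1$ and large $x$.

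Take $\theta:=\sqrt{\bar F(y)}$. Since $\alpha>2$, we have $y\theta\le1$ for large $K$. Hence
$$\mathbb P[E_{x,y}]\le c_3\,y\sqrt{\bar F(y)}\;\delta(x).$$
Again because $\alpha>2$, the sum of these bounds over $y=2^iK$ is at most $c_1\delta(x)/4$ once $K$ is large.

Thus, with probability at least $c_1\delta(x)/2$, the event $E_x$ holds and every remaining size is either at most $K$ or above $\varepsilon x$. With probability $e^{-\lambda K}$, no job arrives in the next $K$ time units, and afterward $R_{\min}>\varepsilon x-K$. Stationarity completes the proof. ∎

**Proof of Theorem 3.** Write $\Lambda(u):=1/\delta(u)$. Regular variation gives $\delta(2u/\varepsilon)\ge c_4\delta(u-)$ for large $u$. By Lemma 5, for a large constant $u_0$,
$$\mathbb E[\Lambda(R_{\min})]\ge\int_{(u_0,\infty)}\mathbb P[R_{\min}\ge u]\,d\Lambda(u)\ge c_5\int_{(u_0,\infty)}\frac{d\Lambda(u)}{\Lambda(u-)}\ge c_5\log\frac{\delta(u_0)}\delta.$$
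Since $\delta(u_0)$ stays bounded away from zero, (15) gives the lower bound. ∎

## 7. Related Work on the Mean Response Time

**Bounds for index policies.** Grosof et al. (2018) proved that SRPT-$n$ is optimal in heavy traffic, in ratio, under a condition slightly stronger than finite variance. Scully et al. (2020) introduced the identities behind Lemma 1 and extended the analysis to the Gittins policy. Scully (2022) gave the bound $3.775(n-1)\log\frac1{1-\rho}$, which Hong and Scully (2024) extended to renewal arrivals and setup times. Theorem 3 shows that this order in $\rho$ cannot be improved for SRPT-$n$.

Gaps that do not grow with the load were known for the M/M/$n$ with feedback (Glazebrook and Niño-Mora 2001). Under an additional assumption, they were also known for a non-preemptive M/G/$n$ with feedback (Glazebrook 2003). Neither model covers preemptive scheduling with general known sizes.

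**Improving on SRPT-$n$.** Grosof and Hurtado-Lange (2025) showed that SRPT-$n$ can be strictly improved at every load by occasionally deferring a small job to keep servers busy. Theorems 1 and 3 show that the possible additive improvement is unbounded. Wang and Grosof (2025) give lower bounds on the $n$-server optimum that are stronger than the super-server bound.

**Safety stocks.** Holding work back to prevent idleness is a classical idea in heavy-traffic control (Harrison 1998, Bell and Williams 2001). Meyn (2005) makes the stock depend on the state. LINGER applies this idea across the size scales of SRPT. Its rate cap gives a stock whose reliability does not depend on the shape of the size distribution.

## 8. Conclusion

With known job sizes and free preemption, $n$ slow servers can stay within a constant number of jobs of one fast server, for every load and every size distribution with finite mean. For regularly varying sizes and loads above $(n-1)/n$, the same policy also gives up nothing in the asymptotic tail.

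Three questions remain. The optimal worst-case gap lies between order $n$ and order $n^2$. We do not know whether a constant gap to the Gittins policy is achievable when sizes are unknown. Finally, our parameters were chosen to keep the proof short, and the levels come into play only at extreme loads. We have not evaluated a practically tuned version.

## Appendix A. Existence of a Steady State

Under LINGER, the system regenerates whenever a job arrives to an empty system. We show that these cycles have finite mean.

Start from the empty system. Choose $K\ge d$ with $n\lambda\mathbb E[(S-K)^+]\le\delta/2$. Let $W$ be the total work and $R_{\max}$ the largest remaining size of a job present, and consider
$$G:=W+n\max\{K,R_{\max}\}.$$
Let $E$ be the event that some capacity is unused and $R_{\max}\le K$. When capacity is unused, every regular job runs at rate one. Hence $G$ has drift at most $-\delta/2+n\mathbf 1_E$. Since $G\ge0$, the expected fraction of time spent in $E$ is asymptotically at least $\delta/(2n)$.

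By (10), there is an $m$ such that $\mathbb P[M>m]\le\delta/(4n)$ at all times. On $E\cap\{M\le m\}$, the total work is at most $nK+nd+ndm$.

Suppose that no job arrives after such a moment. By (F4), no job is young after a further time $2d(m+1)$. From then on, work drains at rate at least one until only stubs remain. A reset then lets these complete. So the system empties within a bounded time, with a probability that is bounded away from zero.

The system is therefore empty for a positive expected fraction of time. Each cycle contains one empty period, of mean $1/\lambda$. By the elementary renewal theorem, the mean cycle length is finite. The same argument, without young jobs or stubs, applies to SRPT-$n$ at every $\rho<1$. ∎

## References

Bell SL, Williams RJ (2001) Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Ann. Appl. Probab.* 11(3).

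Glazebrook KD (2003) An analysis of Klimov's problem with parallel servers. *Math. Methods Oper. Res.* 58(1).

Glazebrook KD, Niño-Mora J (2001) Parallel scheduling of multiclass M/M/m queues: Approximate and heavy-traffic optimization of achievable performance. *Oper. Res.* 49(4).

Grosof I, Hurtado-Lange D (2025) Outperforming multiserver SRPT at all loads. arXiv:2510.25963.

Grosof I, Scully Z, Harchol-Balter M (2018) SRPT for multiserver systems. *Performance Evaluation* 127–128.

Harrison JM (1998) Heavy traffic analysis of a system with parallel servers: Asymptotic optimality of discrete-review policies. *Ann. Appl. Probab.* 8(3).

Hong Y, Scully Z (2024) Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.

Li Z, Harchol-Balter M, Scheller-Wolf A (2026a) SPLIT: SymPathy for Large jobs Improves Tail latency. arXiv:2605.13749.

Li Z, Harchol-Balter M, Scheller-Wolf A (2026b) DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes. arXiv:2610.17329.

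Meyn SP (2005) Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems* 50.

Resnick S, Samorodnitsky G (1999) Activity periods of an infinite server queue and performance of certain heavy tailed fluid queues. *Queueing Systems* 33.

Schrage L (1968) A proof of the optimality of the shortest remaining processing time discipline. *Oper. Res.* 16(3).

Scully Z (2022) *A New Toolbox for Scheduling Theory.* PhD thesis, Carnegie Mellon University.

Scully Z, Grosof I, Harchol-Balter M (2020) The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3).

Wang Z, Grosof I (2025) Novel lower bounds on M/G/k scheduling. arXiv:2502.08804.
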